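# Exactly Serial Sampling of Smooth Kernels on Bounded-Asynchronous Parameter Servers

Claude

*Autonomous unpublished manuscript*

## Abstract

A bounded-asynchronous parameter server gives each worker a view that is close to the true state. A sampler that uses this view in place of the true state generally has the wrong law. We ask how often a worker must read the true state if the execution is to have *exactly* the law of the serial algorithm, with no draw ever retracted.

We determine the worst-case answer, up to absolute constants, for $\lambda$-smooth sampling kernels. Updates and views may adapt to earlier draws, but not otherwise to the workers' private coins. If the state moves by at most $U$ per clock and the view is within $V\ge U$ of it, the optimal number of fresh reads per draw is $\Theta(\min\{1,\lambda\sqrt{UV},(\lambda U)^{2/3}\})$. The established method for avoiding such reads costs $\Theta(\min\{1,\lambda V,(\lambda U)^{1/2}\})$.

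As an application, consider the stationary Gibbs sampler of an $n$-spin mean-field Ising model with private fields, at any fixed temperature. If steps are atomic, a fixed number of workers can reproduce it exactly with $O(\log^{3/2}n)$ expected messages per sweep.

## 1 Introduction

Parameter servers save communication by answering reads from local replicas. Building on the stale synchronous model [2], Wei et al. [1] proposed three guarantees for these replicas: a bound on their age (CAP), a bound on their numerical error (VAP), and both together (CVAP). Their analysis concerns stochastic gradient descent. Their experiment concerns topic modeling, which is commonly run as a Gibbs sampler, and a sampler is judged by its law. This suggests a way to measure how far each model is from sequential consistency:

*What fraction of the reads must be fresh for the execution to have exactly the serial law?*

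If no read is fresh, Gibbs sampling is biased in general, although the bias can be bounded under weak dependence [3, 4]. The standard way to avoid bias is to draw a random number and check whether it gives the same outcome for every state consistent with the view. Only if it does not must the worker consult its peers. This is the squeeze principle of random variate generation [8]. Pan et al. [5] used it to obtain serializable executions, and Feng, Hayes and Yin [6] used it to simulate Metropolis chains asynchronously. These two papers are the closest to ours. Other exact methods compute tentative draws and then revise them [7] or discard them [9].

The squeeze method pays a total variation distance at every step. Over $m$ steps, however, the log-likelihood ratio between two nearby states fluctuates only like $\sqrt m$. We show that a worker can exploit this cancellation even though its draws are irrevocable, the future states depend on those draws, and it can query only the past and present.

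Several ingredients are borrowed. Keeping an acceptance variable from step to step, so that rejections cluster, is due to Neal [10]. Block verification [9] also gains by accumulating likelihood ratios, though it evaluates the target at every position. We use Dudley's chaining [11], multiscale test functions in the spirit of [12], and the martingale decomposition of Lyons and Zheng [13]. All our results assume smooth kernels and private coins, as defined in Section 2.

**Optimal rates.** We find the optimal rate of fresh reads for every concave bound on how far the state can move in $m$ clocks (Theorem 1), and deduce the rates for VAP, CAP and CVAP (Theorem 2). Under a value bound alone, the squeeze method is optimal. Once a clock bound is added, it can be polynomially suboptimal.

**What the gain depends on.** Under CAP and CVAP, the gain disappears if draws must remain exact given the times of earlier reads. Server pushes and shared randomness give no further gain in the worst case (Theorem 3).

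**A multiscale value bound.** Stationary reversible samplers can cheaply enforce a value bound on all time scales at once. With atomic steps, their cost is linear in $\lambda$ up to logarithms (Theorem 4).

## 2 Consistency Models

There are $P$ workers and a shared state in $\mathbb R^K$, with the Euclidean norm. The steps $t=0,1,\dots$ of the *serial algorithm* are assigned to workers in a fixed or independently random order. The owner of step $t$ draws $w_t\sim q_t(\cdot\mid x_t)$ and writes an update, so that $x_{t+1}=x_t+u_t$. The kernel $q_t$ may depend on the owner's data and earlier draws. The update may depend on these and on $w_t$.

A kernel is a family of positive densities on a finite set or a Euclidean space. It is **$\lambda$-smooth** if its score $g(w\mid x)=\nabla_x\log q(w\mid x)$ satisfies, for all $x,x',w$,

$$
\mathbb E_{q(\cdot\mid x)}\,g(\cdot\mid x)=0,\qquad
\mathbb E_{q(\cdot\mid x)}\|g(\cdot\mid x)\|^2\le\lambda^2,\qquad
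\|g(w\mid x)-g(w\mid x')\|\le\lambda^2\|x-x'\|.
$$

Our lower bounds use two examples. The *logistic kernel* is $q(w\mid x)=e^{\lambda wx}/(2\cosh\lambda x)$, with $w=\pm1$ and $K=1$. The *Gaussian kernel* is $N(x,\sigma^2I_K)$, with $\lambda=\sqrt K/\sigma$.

### 2.1 Exact Samplers

Fix one worker and number its steps by clocks $c=0,1,\dots$. The rest of the system is its *environment*, which has a random seed independent of the worker's private coins. At clock $c$:

1. The environment sets the true state $x_c$, a view $\tilde x_c$ and a $\lambda$-smooth kernel $q_c$, as functions of the seed and $w_0,\dots,w_{c-1}$.
2. The worker sees $\tilde x_c$ and $q_c$, and may make fresh reads, called **pulls**.
3. The worker irrevocably commits a draw $w_c$.

In our algorithms, a pull returns at most two of the states $x_0,\dots,x_c$. Our lower bounds allow it to return all of them. Local computation is exact and free.

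A sampler is **exact** if, in every environment allowed by the consistency model,

$$
\operatorname{Law}(w_c\mid \text{seed},w_0,\dots,w_{c-1})=q_c(\cdot\mid x_c)\quad\text{for all }c. \tag{1}
$$

Its *pull rate* is the limit superior, as $n\to\infty$, of the worst-case expected number of pulls in $n$ clocks divided by $n$. We write $\rho$ for the infimum of this rate over exact samplers.

### 2.2 VAP, CAP and CVAP

We abstract the models of [1] by what they promise one worker.

- **VAP.** The view satisfies $\|\tilde x_c-x_c\|\le V$. Any number of other workers' updates may occur between two of its steps. Lemma 1 of [1] gives $V=2v_{thr}\sqrt K(P-1)$ for threshold $v_{thr}$.
- **CAP.** The state satisfies $\|x_{c+1}-x_c\|\le U$, and the view is $x_{\max(c-s,0)}$ for a staleness $s\ge1$. In the round-robin reference order of [1], updates of norm at most $u$ give $U=Pu$.
- **CVAP.** Both guarantees hold, and the worker has both views. We assume $U\le V\le sU$.

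### 2.3 Clock–Value Profiles

A *profile* is a concave nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0<\omega(1)$. The profile model supplies no view and promises only

$$
\|x_c-x_{c'}\|\le\omega(|c-c'|). \tag{2}
$$

Views enter through the following observation. If $z_c$ is computed from the views received so far, the worker may treat $x_c-z_c$ as the state and $y\mapsto q_c(\cdot\mid z_c+y)$ as the kernel. So it suffices that $x_c-z_c$ obey (2).

## 3 Theoretical Analysis

We first check that exactness for each worker gives exactness for the system.

**Lemma 1:** Suppose every worker runs an exact sampler with independent coins, and the model's guarantees always hold. Suppose the views are determined by earlier draws and by outside randomness independent of those coins. Then $(w_t)_{t\ge0}$ has the serial law.

**Proof:** Fix a worker $p$. Put the order, the outside randomness and the other workers' coins into the seed. Pulls return only states, and states are determined by draws. Hence all draws preceding a step of $p$ are functions of the seed and of $p$'s earlier draws. The rest of the system is therefore an environment for $p$. By (1), each draw $w_t$ of $p$ has law $q_t(\cdot\mid x_t)$ given the order and all earlier draws. These conditional laws determine the joint law. $\square$

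For a profile $\omega$ and an integer $J\ge0$, define

$$
A_J=\lambda\,2^J\sum_{j=0}^{J-1}2^{-j/2}\,\omega(2^j),\qquad \tau=\max\{2^J: A_J\le1\}.
$$

**Theorem 1 (Optimal rate for every profile):** In the profile model,

$$
\frac1{2520\,\tau}\le\rho\le\frac3\tau .
$$

These bounds follow from two more precise statements, applied to $\tau$ and $2\tau$ clocks respectively.

**(a)** If $A_J\le1$, there is an exact sampler that makes at most 3 expected pulls in each epoch of $2^J$ clocks.

**(b)** Let $J\ge1$, and consider any sampler that is exact for the logistic kernel or for a Gaussian kernel. When the state is identically zero, it pulls during any given $2^J$ consecutive clocks with probability at least $\min(1,A_J)/1260$.

**Theorem 2 (Optimal rates for the three models):** Up to absolute constants, $\rho$ is as follows.

| Model | Optimal pull rate |
|---|---|
| VAP | $\min\{1,\ \lambda V\}$ |
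| CAP | $\min\{1,\ \lambda U\sqrt s,\ (\lambda U)^{2/3}\}$ |
| CVAP | $\min\{1,\ \lambda\sqrt{UV},\ (\lambda U)^{2/3}\}$ |

**Theorem 3 (Visible pulls and server pushes):** Consider CVAP, or CAP with $V=sU$.

**(a)** If (1) must also hold conditionally on the times of the worker's earlier pulls, the optimal rate is $\Theta(\min\{1,\lambda V,\sqrt{\lambda U}\})$. The squeeze method attains it.

**(b)** Suppose a server knows the worker's coins and all states so far, and may push arbitrary messages. The lower bounds of Theorem 2 then hold for pushes and pulls counted together.

### 3.1 Proof of Theorem 1(a)

We build an exact sampler that knows all states so far. We then show that the worker can run it while rarely looking at them.

The sampler uses a maximal coupling that keeps its acceptance variable, as in [10]. Given positive densities $\mu,\nu$, a draw $w$ and a *height* $H\in(0,1)$, define $\mathrm{Correct}(w,H;\mu,\nu)$ as follows.

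- If $H\mu(w)<\nu(w)$, keep the draw and return $(w,\,H\mu(w)/\nu(w))$.
- Otherwise, pick $(w',y)$ uniformly from $\{(w',y):\mu(w')\le y<\nu(w')\}$ and return $(w',\,y/\nu(w'))$.

**Lemma 2:** If $(w,H)\sim\mu\otimes\mathrm{Unif}(0,1)$, the output has law $\nu\otimes\mathrm{Unif}(0,1)$.

**Proof:** The point $(w,H\mu(w))$ is uniform on the region $R_\mu$ under the graph of $\mu$. The routine fixes $R_\mu\cap R_\nu$ and spreads the mass of $R_\mu\setminus R_\nu$ uniformly over $R_\nu\setminus R_\mu$. These last two sets have equal measure, so the resulting point is uniform on $R_\nu$. $\square$

**The sampler.** Number the clocks of an epoch $0,\dots,2^J-1$, and let $c_j=2^j\lfloor c/2^j\rfloor$. Thus $c_J=0$ and $c_0=c$.

For $j<J$, a *level-$j$ block* is a maximal run of clocks whose $j$-th binary digit is 1. There are $2^{J-j-1}$ such blocks, each of length $2^j$. On each block, $c_{j+1}$ and $c_j$ are constant and differ by $2^j$. Outside these blocks they are equal.

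Level $j$ keeps a height $H_j$, drawn afresh and uniformly at the start of the epoch and of each of its blocks. Different levels and epochs use independent coins. At clock $c$:

1. Level $J$ draws $w_c^{(J)}\sim q_c(\cdot\mid x_0)$.
2. For $j=J-1,\dots,0$: if $c$ lies in a level-$j$ block, set
$$
(w_c^{(j)},H_j)\leftarrow\mathrm{Correct}\big(w_c^{(j+1)},H_j;\ q_c(\cdot\mid x_{c_{j+1}}),\ q_c(\cdot\mid x_{c_j})\big).
$$
Otherwise set $w_c^{(j)}=w_c^{(j+1)}$.
3. Commit $w_c=w_c^{(0)}$.

For $0\le k\le J$, let $\mathcal G_c^k$ be the $\sigma$-field generated by the seed, all coins of earlier epochs, all coins of the levels below $k$, and $w_0^{(k)},\dots,w_{c-1}^{(k)}$.

**Lemma 3:** The states and kernels up to clock $c$ are $\mathcal G_c^k$-measurable. Given $\mathcal G_c^k$, the draw $w_c^{(k)}$ has law $q_c(\cdot\mid x_{c_k})$.

**Proof:** The levels below $k$ compute the committed draws from the level-$k$ draws, their own coins, and the states and kernels so far. The environment computes the next state and kernel from the committed draws and the seed. Measurability follows by induction on $c$.

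We also show by induction that, at the start of clock $c$, the heights $H_k,\dots,H_{J-1}$ are independent and uniform given $\mathcal G_c^k$. This holds at $c=0$. Assume it at $c$, and condition on $\mathcal G_c^k$.

After step 1, the draw has law $q_c(\cdot\mid x_{c_J})$ and is independent of these heights. Apply Lemma 2 at each active level among $J-1,\dots,k$ in turn. After level $j$, the draw and the heights have joint law $q_c(\cdot\mid x_{c_j})\otimes\mathrm{Unif}(0,1)^{J-k}$.

At $j=k$ this gives the law of $w_c^{(k)}$. It also shows that the heights remain independent and uniform when $w_c^{(k)}$ is revealed. Redrawing some of them preserves this, which completes the induction. $\square$

**Back to Theorem 1(a):** Lemma 3 with $k=0$ proves exactness. It remains to produce the same draws with few pulls.

The worker pulls $x_0$ at the start of the epoch. Every state of the epoch lies within $r=\omega(2^J)$ of $x_0$.

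Fix a level-$j$ block $B$. Write $x'=x_{c_{j+1}}$ and $x''=x_{c_j}$ for its two states, so that $\|x'-x''\|\le\omega(2^j)$. Write its initial height as $e^{-\xi}$, where $\xi$ is standard exponential. For $c\in B$, put

$$
L_c=\sum_{i\in B,\ i\le c}\log\frac{q_i(w_i^{(j+1)}\mid x')}{q_i(w_i^{(j+1)}\mid x'')}.
$$

If $L_i<\xi$ for all $i\le c$ in $B$, then level $j$ has kept all its draws in $B$ up to clock $c$, and its height is $e^{L_c-\xi}$.

Integrate the score along the segment from $x''$ to $x'$. On this segment it differs from its value at $x_0$ by at most $\lambda^2r$. Since $x'-x''$ is the same throughout the block,

$$
L_c\le\Gamma_c:=\omega(2^j)\Big(\Big\|\sum_{i\in B,\ i\le c}g_i(w_i^{(j+1)}\mid x_0)\Big\|+\lambda^2r\,2^j\Big).
$$

The worker can compute $\Gamma_c$ without knowing $x'$ or $x''$. While $\Gamma_c<\xi$, it passes the draw through level $j$ unchanged. At the first clock with $\Gamma_c\ge\xi$, it pulls $x'$ and $x''$, recovers the height from the stored draws and kernels, and runs Correct for the rest of the block. By induction over clocks and levels, this produces exactly the draws of the sampler above, with at most one pull per block.

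To bound the probability of this pull, set

$$
M_c=\sum_{i\in B,\ i\le c}g_i(w_i^{(j+1)}\mid x').
$$

By Lemma 3 with $k=j+1$, this is a martingale for the filtration $(\mathcal G_{c+1}^{j+1})_c$. Its increments have conditional second moment at most $\lambda^2$. The variable $\xi$ is a coin of level $j$, so it is $\mathcal G_0^{j+1}$-measurable. Doob's inequality therefore gives

$$
\Pr\Big(\max_{c\in B}\|M_c\|\ge y\ \Big|\ \xi\Big)\le\lambda^22^j/y^2 .
$$

Let $\alpha=\lambda2^{j/2}\omega(2^j)$ and $\gamma=2\lambda^2r2^j\omega(2^j)$. The Lipschitz bound on the score gives $\Gamma_c\le\omega(2^j)\|M_c\|+\gamma$. The density of $\xi$ is at most 1, so

$$
\Pr(B\text{ pulls})\le\gamma+\int_0^\infty\min\{1,\alpha^2/y^2\}\,dy=\gamma+2\alpha=2\alpha\,(1+\lambda r2^{j/2}).
$$

Concavity gives $r\le2\omega(2^{J-1})$, and hence

$$
\lambda r2^{j/2}\le\lambda2^{(J+1)/2}\omega(2^{J-1})\le A_J\le1. \tag{3}
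$$

The expected number of pulls in the epoch is thus at most

$$
1+\sum_{j<J}2^{J-j-1}\cdot4\lambda2^{j/2}\omega(2^j)=1+2A_J\le3.
$$

This proves Theorem 1(a). $\square$

**Remark:** The proof uses (2) only within an epoch, and smoothness only on the ball of radius $r$ about $x_0$. It is valid conditionally on the seed and all earlier epochs. Hence $\lambda$ and $J$ may be chosen anew after each $x_0$ is pulled. When $J=0$, no smoothness is needed.

### 3.2 Proof of Theorem 1(b)

Call the given $2^J$ clocks the *window*. A worker that does not pull must be correct for every possible path at once. We construct enough paths to make this unlikely.

Let $\bar\omega$ interpolate $\omega$ linearly at $0,1,2,4,\dots,2^{J-1}$, and be constant afterwards. It is concave and at most $\omega$. Decomposing it at its changes of slope gives

$$
\bar\omega(m)=\sum_{j<J}a_j\min\{m2^{-j},1\},\qquad a_j\ge0 .
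$$

Since $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$,

$$
\sum_{i<J}2^{-i/2}\omega(2^i)=\sum_{j<J}a_j2^{-j/2}\sum_{i<J}2^{-|i-j|/2}\le6\sum_{j<J}a_j2^{-j/2}. \tag{4}
$$

For each $j<J$, cut the window into $2^{J-j-1}$ intervals $I$ of length $2^{j+1}$, and put $a_I=a_j$. Let $h_I$ vanish outside $I$ and equal $2^{-j}\min\{i,2^{j+1}-i\}$ at offset $i=0,1,\dots$ in $I$. Then $|h_I|^2:=\sum_ch_I(c)^2\ge\frac23\,2^j$.

For any unit vectors $e_I$, define the *test path*

$$
x_c^e=\tfrac12\sum_Ia_Ih_I(c)\,e_I .
$$

The sum of $h_Ie_I$ over the intervals of level $j$ has norm at most 1 and changes by at most $2^{-j}$ per clock. Hence $x^e$ obeys (2). It also satisfies $\|x_c^e\|\le\omega(2^{J-1})/2$, and it vanishes up to and including the first clock of the window.

Let $N$ be the event that there is no pull in the window. With the coins fixed, the worker behaves identically on the zero path and on all test paths until its first pull in the window. So the measure $\Pr(N,\ (w_c)_{c\in\text{window}}\in\cdot\,)$ is the same for all these paths. By exactness its density is, for every $e$, at most

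$$
\prod_cq(w_c\mid x_c^e)\le\Big(\prod_cq(w_c\mid0)\Big)\exp\Big(\tfrac12\sum_Ia_I\langle e_I,Y_I\rangle\Big),
\qquad Y_I=\sum_ch_I(c)\,g(w_c\mid0).
$$

The inequality holds because both kernels are log-concave in $x$. Taking the infimum over a countable dense set of choices of $e$ and integrating gives

$$
\Pr(N)\le\mathbb E\,e^{-Z},\qquad Z=\tfrac12\sum_Ia_I\|Y_I\|,
$$

where the $w_c$ are now independent with law $q(\cdot\mid0)$.

At $x=0$, both kernels have $\mathbb E\|g\|^2=\lambda^2$ and $\mathbb E\|g\|^4\le3\lambda^4$. Expanding the sums of independent centered terms gives

$$
\mathbb E\|Y_I\|^2=\lambda^2|h_I|^2,\qquad \mathbb E\|Y_I\|^4\le3\lambda^4|h_I|^4 .
$$

By Hölder's inequality, $\mathbb E\|Y_I\|\ge\lambda|h_I|/\sqrt3$. Put $S=\frac\lambda2\sum_Ia_I|h_I|$. Then $\mathbb EZ\ge S/\sqrt3$, and $\mathbb EZ^2\le S^2$ by Minkowski's inequality. By (4),

$$
S\ge\frac{\lambda2^J}{4}\sqrt{\tfrac23}\sum_{j<J}a_j2^{-j/2}\ge\frac{A_J}{30}.
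$$

The Paley–Zygmund inequality gives $\Pr(Z\ge A_J/104)\ge\Pr(Z\ge\mathbb EZ/2)\ge1/12$. Therefore

$$
1-\Pr(N)\ge\tfrac1{12}\big(1-e^{-A_J/104}\big)\ge\frac{\min(1,A_J)}{1260}.
$$

This proves Theorem 1(b). $\square$

### 3.3 Proof of Theorem 2

**Upper bounds.** Pulling at every clock gives $\rho\le1$. If $A_J\le C2^{dJ}$ for all $J$, then $C(2\tau)^d>1$, so Theorem 1 gives $\rho\le6C^{1/d}$. We apply this three times.

Under VAP, $x_c-\tilde x_c$ has profile $2V\min\{m,1\}$. Here $A_J\le7\lambda V2^J$, so $\rho=O(\lambda V)$.

Under CAP or CVAP, $x_c$ has profile $Um$. Here $A_J\le3\lambda U2^{3J/2}$, so

$$
\rho\le6\,(3\lambda U)^{2/3}. \tag{5}
$$

For the remaining bound, take $V=sU$ in the case of CAP, and put $\theta=U/V$. Smooth the views by $z_0=\tilde x_0$ and $z_c=(1-\theta)z_{c-1}+\theta\tilde x_c$. Then $y_c=x_c-z_c$ satisfies

$$
y_c=(1-\theta)(y_{c-1}+x_c-x_{c-1})+\theta(x_c-\tilde x_c).
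$$

Since $(1-\theta)(2V+U)+\theta V\le2V$, induction gives $\|y_c\|\le2V$. It follows that $\|y_c-y_{c-1}\|\le2\theta V+U+\theta V=4U$. So $y_c$ has profile $4\min\{Um,V\}$, for which

$$
A_J\le4\lambda2^J\sum_{j\ge0}\min\{U2^{j/2},V2^{-j/2}\}\le28\,\lambda\sqrt{UV}\,2^J .
$$

Hence $\rho=O(\lambda\sqrt{UV})$.

**Lower bounds.** Section 3.2 applies whenever its test paths are allowed and their views are zero through the end of the window.

Under VAP, take $J=1$, $\omega(m)=V\min\{m,1\}$ and zero views. Then $A_1=2\lambda V$, as required.

Under CAP or CVAP, take the linear profile of slope $U$ and a window length $m=2^J\in[2,V/U+1]$. The test paths have norm at most $V$, so zero is a valid value-bounded view. The delayed view is zero throughout the window because $m-1\le s$. Since $A_J\ge\lambda Um^{3/2}/\sqrt2$,

$$
\rho=\Omega\big(\min\{1/m,\ \lambda U\sqrt m\}\big). \tag{6}
$$

Choosing $m$ of order $\min\{V/U,\ \max(1,(\lambda U)^{-2/3})\}$ completes the proof. $\square$

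### 3.4 Proof of Theorem 3

Both lower bounds use windows of even length $m\le V/U+1$ and the two paths $\pm h_i$, where $h_i=U\min\{i,m-i\}$ for $0\le i<m$. As above, these paths are allowed, and the views do not reveal the sign during the window.

**(a)** Use the logistic kernel, with zero state before the window. Let $N_i$ be the event of no pull at offsets $0,\dots,i$, and let $N_{-1}$ be the sure event. The probability $\Pr(N_i,w_i=w)$ is the same on the zero path and on both paths $\pm h$. By the stronger exactness requirement, it is at most $\Pr(N_{i-1})\min_\pm q(w\mid\pm h_i)$. Summing over $w$ gives $\Pr(N_i)\le e^{-\lambda h_i}\Pr(N_{i-1})$.

On the zero path, each window therefore contains a pull with probability at least $1-e^{-\lambda Um^2/4}$. Taking $m$ of order $\min\{V/U,\max(1,(\lambda U)^{-1/2})\}$ proves the lower bound.

For the upper bound, let $z$ be a known point within $r$ of $x_c$. Draw $w\sim q_c(\cdot\mid z)$ and correct it to $q_c(\cdot\mid x_c)$ with a fresh height $e^{-\xi}$. This is the squeeze method. The draw is certainly kept if $\xi>r\|g_c(w\mid z)\|+\lambda^2r^2$, so a pull is needed with probability at most $\lambda r+\lambda^2r^2$. The coins are fresh, so the result is exact given the entire past.

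Taking $z$ to be the view gives rate $O(\min\{1,\lambda V\})$. If $\lambda U\le1$, taking $z$ to be a state pulled every $\lceil(\lambda U)^{-1/2}\rceil$ clocks gives rate $O(\sqrt{\lambda U})$.

**(b)** Use the Gaussian kernel with $K=1$, and give successive windows independent uniform signs. Fix the earlier signs, and run the protocol with the same coins for both values of the current sign. The two runs commit identical draws in the window unless one of them sends a message there.

By exactness, these draws have laws $N(\pm h,\lambda^{-2}I_m)$. Since $|h|^2\ge U^2m^3/12$, their total variation distance is $\Omega(\min\{1,\lambda Um^{3/2}\})$. The two probabilities of a message sum to at least this distance. Averaging over the signs gives (6) for the message rate. $\square$

## 4 Parameter Server Design and Implementation

Lemma 1 forbids views that react to the timing of pulls, and Theorem 3(a) shows that this restriction matters. A best-effort cache could violate it, because a pull delays its worker. We describe two designs that avoid the problem. In both, each worker logs the running sums of its own updates. A pull collects at most two logged sums from each worker, at a cost of $O(P)$ messages.

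### 4.1 A Fully Asynchronous Design

Fix the round-robin reference order, and suppose updates have norm at most $u$. Each worker runs the sampler of Section 3.1 with profile $\omega(m)=Pum$, at its own speed. It waits only when it pulls, and only until the requested sums exist and arrive.

There is no deadlock, because the earliest unexecuted step in the reference order can request only executed steps. By induction along that order, every value computed depends only on the data and the coins, and not on timing. Lemma 1 and (5) therefore give the serial law under arbitrary finite delays, at a rate of $O((\lambda Pu)^{2/3})$ pulls per update. A worker may commit a draw before the updates that logically precede it have been computed.

### 4.2 A Multiscale Value Bound

The linear profile guards against sustained drift, which a reversible chain in equilibrium rarely has. Consider a random-scan Gibbs sampler on a finite state space. Its sites are divided among the workers, and the sequence of sites comes from a shared seed. Suppose the kernels are $\lambda$-smooth in $x=\sum_px^{(p)}$, where $x^{(p)}$ is a function of worker $p$'s sites. Suppose also that one step changes each coordinate of $x^{(p)}$ by at most $u$.

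Here we assume *atomic steps*: steps occur in the reference order, and a message sent during one step arrives before the next. The result concerns communication, not parallel running time.

**Theorem 4 (Reversible samplers):** Let $\varepsilon=\lambda uP\sqrt K\le1/2$. There is a protocol that has the serial law from every initial state. From the stationary distribution, its expected rate of pulls and broadcasts per step, over all workers, is

$$
O\big(P\varepsilon\log^{3/2}(PK/\varepsilon)\big).
$$

**Proof:** Put $\kappa=1+\sqrt{2\log(4PK/\varepsilon^3)}$ and $\omega(n)=\kappa uP\sqrt{Kn}$. Then $A_J=\kappa\varepsilon J2^J$. Hence $\tau\le1/\varepsilon$ and $1/\tau=O(\kappa\varepsilon\log(1/\varepsilon))$.

All workers use common epochs of $\tau$ steps. Each runs its sampler on the global clock, with a one-point kernel at steps it does not own. After each of its writes, worker $p$ checks that

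$$
\|x_t^{(p)}-x_{t'}^{(p)}\|_\infty\le\kappa u\sqrt{t-t'}\quad\text{for all }t'<t\text{ in the epoch so far}. \tag{7}
$$

Only a write by $p$ can first break (7). If it does, $p$ broadcasts an alarm. For the rest of that epoch, every step pulls the current state and draws directly, using separate coins.

Before the alarm, (2) holds. After it, regard each sampler as receiving the last state before the violation, with one-point kernels. Its environment then obeys (2) throughout each epoch. By the Remark and the argument of Lemma 1, the execution has the serial law. The samplers make at most $3P$ expected pulls per epoch.

It remains to bound the probability of an alarm. Let $(X_i)$ be the stationary chain, let $F$ be a coordinate of some $x^{(p)}$, and put $d(X)=\mathbb E[F(X_1)-F(X_0)\mid X_0=X]$. Following [13], define

$$
M=\sum_{i=0}^{n-1}\big(F(X_{i+1})-F(X_i)-d(X_i)\big),\qquad
M'=\sum_{i=1}^{n}\big(F(X_{i-1})-F(X_i)-d(X_i)\big).
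$$

Then $2(F(X_n)-F(X_0))=M-M'+d(X_0)-d(X_n)$, and $|d|\le u$. The terms of $M$ are martingale differences, each conditionally confined to an interval of length $2u$. By reversibility, $M'$ has the same law as $M$. The Azuma–Hoeffding inequality gives

$$
\Pr\big(|F(X_n)-F(X_0)|>\kappa u\sqrt n\big)\le4e^{-(\kappa-1)^2/2}=\frac{\varepsilon^3}{PK}.
$$

A union bound over workers, coordinates and pairs of times shows that an epoch has an alarm with probability at most $\tau^2\varepsilon^3\le1/\tau$. An alarm costs one broadcast and at most $\tau$ pulls. The expected total per epoch is therefore at most $3P+2$, and dividing by $\tau$ proves the theorem. $\square$

## 5 Evaluation

We evaluate the bounds analytically on three examples. We have not run experiments. The lower bounds of Section 3 concern arbitrary update sequences, so they do not rule out cheaper protocols for one particular chain.

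**Mean-field Ising model.** Let $\pi(\sigma)\propto\exp\big(\frac{\beta}{2n}(\sum_i\sigma_i)^2+\sum_if_i\sigma_i\big)$ on $\{\pm1\}^n$, where each field $f_i$ is known only to the owner of site $i$. With $x=\sum_i\sigma_i$, the kernel at site $i$ is proportional to $\exp(w(f_i+\beta(x-\sigma_i)/n))$. So $\lambda=\beta/n$, $u=2$ and $K=1$. For fixed $\beta>0$ and $P$, the expected numbers of messages per sweep of $n$ steps are as follows. No mixing assumption is needed.

| Exact protocol | Messages per sweep |
|---|---|
| Pull at every step | $O(n)$ |
| Squeeze method with periodic pulls | $O(n^{1/2})$ |
| Section 4.1 (round robin, any start, arbitrary delays) | $O(n^{1/3})$ |
| Section 4.2 (random scan, stationary, atomic steps) | $O(\log^{3/2}n)$ |

**Topic modeling.** Collapsed Gibbs sampling for LDA [14] assigns a token of word $v$ in document $d$ to topic $k$ with probability proportional to

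$$
(n_{dk}+\alpha)\,e^{\phi_k},\qquad\phi_k=\log(n_{kv}+\eta)-\log(n_k+W\eta).
$$

Here $W$ is the vocabulary size, $\alpha,\eta>0$ are the priors, and the counts exclude the token. Document counts are local. The shared state consists of the $n_{kv}$ and $n_k$, and updates have norm at most 2.

Let $b$ be the smallest value of $n_{kv}+\eta$ at the start of an epoch, over all topics and the worker's words. Suppose $b\ge4$. Within distance $b/4$ of that state, both arguments of the logarithms are at least $b/2$. So $\|\nabla\phi_k\|^2\le8/b^2$ and $\|\nabla^2\phi_k\|\le4/b^2$.

The score is $\nabla\phi_k-\mathbb E\nabla\phi$, with Jacobian $\nabla^2\phi_k-\mathbb E\nabla^2\phi-\operatorname{Cov}(\nabla\phi)$. The kernel is thus $(4/b)$-smooth on that ball. By (3), $r\le b/4$ whenever $J\ge1$, so the Remark applies. If $b<4$, take $J=0$.

The design of Section 4.1 then always has the serial law, and each epoch costs $O(\min\{1,(P/b)^{2/3}\})$ expected pulls per token. This is a saving only when the counts are large compared with $P$. It gives none for a sparse table such as that of the 2000-topic experiment in [1].

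**Views with independent noise.** Wei et al. call a worker's view a noisy state, although its error consists of missing updates and is correlated with the trajectory. With the Gaussian kernel, Section 4.1 produces values $x_t+\sigma\zeta_t$ whose noise vectors $\zeta_t$ are exactly independent and standard normal, for any rule that turns these values into updates of norm at most $u$. The pull rate is $O(\min\{1,(\sqrt K\,Pu/\sigma)^{2/3}\})$. By Theorem 1(b), this is optimal for the linear profile, including the dependence on $K$.
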